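\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}

\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}\newcommand{\z}{{\bf z}}
\newcommand{\g}{{\bf g}}\newcommand{\h}{{\bf h}}\newcommand{\w}{{\bf w}}
\newcommand{\e}{{\bf e}}\newcommand{\s}{{\bf s}}\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}\newcommand{\bc}{{\bf c}}\newcommand{\bd}{{\bf d}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}

\title{The exactness threshold of the Shor relaxation\\ for diagonal QCQPs with random linear terms}
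\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diagonal QCQPs over the unit ball, with $n$ variables and $m$ further constraints, in which the Hessian matrices and the right-hand sides are arbitrary and only the linear terms are random. For Gaussian linear terms and normalized data we determine, up to absolute constants, the largest possible probability that the Shor relaxation is not exact. It follows that the relaxation is exact with high probability for {\em every} choice of the Hessians and right-hand sides when $m=o(n^{1/3})$, while for suitable choices it fails with high probability as soon as $m/n^{1/3}\to\infty$. Conditions which ignore the right-hand sides cannot detect this. The upper bound holds for general distributions. In particular, for fixed $m$, any instance whose linear coefficients are $o(n^{-1/4})$ has, with high probability, an exact relaxation after a random perturbation of vanishing norm, and the exponent $1/4$ is optimal.
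\end{abstract}

\section{Introduction}
The Shor relaxation \cite{Shor} of a Quadratically Constrained Quadratic Program (QCQP) is exact, under a Slater condition, when there is one constraint \cite{FY}. With two constraints it may fail, and the failures are characterized in \cite{AZ}. For more constraints many sufficient conditions are known, based on sign patterns \cite{SL}, on the set of convex Lagrange multipliers \cite{WK1,WK2}, on the convexity of an epigraphical set \cite{JL}, or on separability \cite{KKA}. They leave open a basic question: is exactness the exception or the rule, and for how many constraints?
\newline\newline\noindent
We address this question for diagonal QCQPs. Let $N=\{1,\ldots,n\}$ and $M=\{1,\ldots,m\}$, with $m\ge1$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. By $C$ we denote positive absolute constants, which may change from line to line. The problem is
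\begin{equation}\label{eq:qp}
\begin{array}{lll}
c^\star=\min & \x^\top{\bf D}\x+2\bc\cdot\x & \\[4pt]
& \x^\top{\bf A}^i\x+2\ba_i\cdot\x\le b_i & i\in M\\[4pt]
& \|\x\|^2\le 1,
\end{array}
\end{equation}
where ${\bf D}$ and all ${\bf A}^i$ are diagonal and possibly indefinite. The Shor relaxation replaces $\x\x^\top$ by a matrix ${\bf X}\succeq\x\x^\top$. We denote its value by $v^\star$ and call it {\em exact} if $v^\star=c^\star$, where an infeasible problem has value $+\infty$. We collect the coefficients of the $j$-th variable in two vectors of $\R^{m+1}$, with entries indexed by $0,\ldots,m$:
$$
\bd_j=(D_{jj},A^1_{jj},\ldots,A^m_{jj}),\qquad \g_j=(c_j,a_{1j},\ldots,a_{mj}).
$$
The Hessians will enter our bounds only through two numbers $\Delta>0$ and $r$ such that
\begin{equation}\label{eq:par}
\max_{j,k\in N}\|\bd_j-\bd_k\|\le\Delta,\qquad \dim{\rm span}\{{\bf I},{\bf D},{\bf A}^1,\ldots,{\bf A}^m\}\le r\le m+2 .
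\end{equation}
A ball of radius $R$ is reduced to the unit ball by a scaling which replaces $\Delta$ with $R\Delta$.

Burer and Ye \cite{BY} proved exactness when no convex Lagrangian has both the quadratic and the linear coefficient of the same variable equal to zero. Locatelli \cite{Loc} recovered this {\em dual} condition from the KKT system of an equivalent convex quadratic relaxation, and strengthened it to {\em primal-dual} conditions, which also involve the right-hand sides. For a ball and one linear constraint, he observed in \cite[Remark 3.1]{Loc} that his condition holds with probability tending to one for independent random coefficients of order one. That observation is our starting point.

The other probabilistic results closest to ours require random Hessians. In \cite{BY} (see also its correction) the objective is convex and the Hessians of the constraints are random. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK2} prove exactness for fixed $m$ in a fully random model based on the Gaussian orthogonal ensemble, and a perturbed form of exactness when only the Hessians are random. Random standard quadratic programs are studied in \cite{Chen}. For separable problems the Shapley--Folkman lemma shows that the duality gap is small \cite{AE,DX}, but not that it is zero.
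\newline\newline\noindent
Here the Hessians and the right-hand sides are arbitrary. Our main result, Theorem \ref{thm:sharp}, concerns independent $N(0,1/n)$ linear coefficients, so that each linear term has norm close to one. For fixed $\Delta$ above an absolute constant and large $n$, it states that
$$
\sup_{{\bf D},\,{\bf A}^i,\,{\bf b}}\ \PP(v^\star<c^\star)\ \asymp\ \min\left\{1,\frac{\Delta\, m\sqrt r}{\sqrt n}\right\},
$$
where the supremum is over the data satisfying (\ref{eq:par}) and $\asymp$ means equality up to absolute constants. For unrestricted $r$, the supremum tends to $0$ if $m/n^{1/3}\to0$ and to $1$ if $m/n^{1/3}\to\infty$.

Section \ref{sec:kkt} derives an inequality which compares KKT points of different instances. Section \ref{sec:up} uses it to bound the probability of failure for general distributions. We then specialize the bound to Gaussian data, to small perturbations of a given instance, and to perturbations of the objective alone. Section \ref{sec:low} proves the matching lower bound. It also shows that dual conditions cannot yield these results, and that the results fail if a single $2\times2$ block is allowed in the Hessians.

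\section{The convex relaxation and its KKT points}\label{sec:kkt}
Let
$$
{\cal C}=\Big\{(\x,\z):\ x_j^2\le z_j\ \ (j\in N),\ \ \sum_{j\in N}z_j\le1\Big\},\qquad
{\bf f}(\x,\z)=\sum_{j\in N}(\bd_jz_j+2\g_jx_j).
$$
As in \cite{BdH,Loc}, we work with the convex problem
\begin{equation}\label{eq:rel}
\min\ \{f_0(\x,\z):\ f_i(\x,\z)\le b_i\ \ (i\in M),\ \ (\x,\z)\in{\cal C}\}.
\end{equation}
It is equivalent to the Shor relaxation \cite[Theorem 2.1]{Loc}. In one direction take $z_j=X_{jj}$. In the other, add to $\x\x^\top$ the diagonal matrix with entries $z_j-x_j^2$.

We assume no constraint qualification, so the objective also receives a multiplier. By a {\em KKT point} we mean a tuple $(\x,\z,\y,\lambda)$ such that $(\x,\z)$ is feasible for (\ref{eq:rel}), $\y\in\R^{m+1}_+$, $\|\y\|=1$, $\lambda\ge0$, and
\begin{subequations}\label{eq:kkt}
\begin{align}
&\nu_j:=\lambda+\y\cdot\bd_j\ge0 && j\in N\label{eq:k1}\\
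&\y\cdot\g_j+\nu_jx_j=0 && j\in N\label{eq:k2}\\
&\nu_j(z_j-x_j^2)=0 && j\in N\label{eq:k3}\\
&\textstyle\lambda(1-\sum_jz_j)=0,\qquad y_i(b_i-f_i(\x,\z))=0 && i\in M.\label{eq:k4}
\end{align}
\end{subequations}
Every optimal solution of (\ref{eq:rel}) extends to a KKT point. Indeed, the convex set ${\bf f}({\cal C})$ contains no vector that is strictly smaller than $(v^\star,{\bf b})$ in every entry. Separation gives a unit vector $\y\ge{\bf 0}$ with $\y\cdot{\bf f}\ge\y\cdot(v^\star,{\bf b})$ on ${\cal C}$. Equality must hold at the optimal solution, which gives the second part of (\ref{eq:k4}). The other relations are the KKT conditions for minimizing $\y\cdot{\bf f}$ over ${\cal C}$, a set which has a Slater point.

\begin{prop}\label{prop:gap}
Let $(\x,\z,\y,\lambda)$ be a KKT point with objective value $v$. Let $(\x',\z')$ be feasible, with objective value $v'$, for problem (\ref{eq:rel}) with the vectors $\g_j$ replaced by vectors $\g'_j$. Then
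\begin{equation}\label{eq:gap}
\sum_{j\in N}\nu_j\left[(x'_j-x_j)^2+z'_j-(x_j')^2\right]\le y_0(v'-v)+2\sum_{j\in N}\y\cdot(\g_j-\g'_j)\,x'_j .
\end{equation}
\end{prop}
\begin{proof}
By (\ref{eq:k1})--(\ref{eq:k3}), the left-hand side equals
$$
\y\cdot({\bf f}(\x',\z')-{\bf f}(\x,\z))+\lambda\sum_{j\in N}(z'_j-z_j).
$$
Write ${\bf f}(\x',\z')={\bf f}'(\x',\z')+2\sum_j(\g_j-\g'_j)x'_j$, where ${\bf f}'$ refers to the modified problem. The claim follows from (\ref{eq:k4}) and the feasibility of $(\x',\z')$.
\end{proof}
We call an instance {\em degenerate} if it has a KKT point with $\nu_k=0$ for some $k$. If the instance is not degenerate and (\ref{eq:rel}) is feasible, then (\ref{eq:gap}) with $\g'_j=\g_j$ shows that (\ref{eq:rel}) has a unique optimal solution, and that $z_j=x_j^2$ for all $j$. Thus the Shor relaxation of a nondegenerate instance is exact and, when feasible, returns the unique global minimizer of (\ref{eq:qp}).

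\section{Exactness for random linear terms}\label{sec:up}
For unit vectors $\y,\y'\ge{\bf 0}$ let $s(\y,\y')=(1-(\y\cdot\y')^2)^{1/2}$. This is the distance of $\y$ from the line spanned by $\y'$. We will use that
\begin{equation}\label{eq:sin}
\|\y-\y'\|\le\sqrt2\,s(\y,\y'),\qquad |\y\cdot\h|\le s(\y,\y')\|\h\|\ \mbox{ whenever }\ \y'\cdot\h=0 .
\end{equation}
The vectors $\bd_j$ and ${\bf b}$ are fixed, and the $\g_j$ are random as follows.

\begin{assum}\label{ass}
The vectors $\g_j$ are independent, and $\g_j$ takes values in a compact semialgebraic set $Q_j$ whose points have norm at most $B$. There are a set $Y$ of nonnegative unit vectors, containing the vector $\y$ of every KKT point for all data in $Q_1\times\cdots\times Q_n$, and numbers $\sigma,\tau>0$, $K\ge1$, such that:
\begin{itemize}
\item[(i)] for $\y\in Y$, the variable $\y\cdot\g_j$ has a density bounded by $1/\sigma$;
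\item[(ii)] if $\y\in Y$ is orthogonal to some point of $Q_j$, then $\E(\y\cdot\g_j)^2\le K^2\sigma^2$;
\item[(iii)] for $\y,\y'\in Y$ and all real $\xi_1,\ldots,\xi_n$,
$$\sum_{j\in N}\PP\big(|\g_j\cdot(\y-\xi_j\y')|<\tau\, s(\y,\y')\big)\le n/8.$$
\end{itemize}
\end{assum}
If the density bound in (i) holds for all unit vectors of $\R^{m+1}$, then (iii) holds automatically with $\tau=\sigma/16$, since $\|\y-\xi_j\y'\|\ge s(\y,\y')$. The more general form is needed only in Section \ref{sec:obj}. We set
$$
\kappa=\frac{n\tau^2}{4\Delta},\qquad \theta=\frac{B^2}{\kappa\sigma}.
$$

We will show that, given all the other vectors, $\nu_k=0$ can only occur if $\g_k$ falls in a thin slab. Conditioning of this kind is familiar from the analysis of random discrete problems \cite{BV}. The main difficulty is that a uniform bound on the widths of the $n$ slabs would lose a factor $n$. Lemma \ref{lem:count} reduces this factor to $\sqrt r$.

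We start with a uniform small-ball estimate, in the spirit of \cite{KM}. Given $\y,\y'\in Y$ and $\lambda,\lambda'\in\R$, put $\nu_j=\lambda+\y\cdot\bd_j$ and $\nu'_j=\lambda'+\y'\cdot\bd_j$. Call $j$ {\em bad} if
\begin{equation}\label{eq:bad}
|\y'\cdot\g_j|<\sigma/16\qquad\mbox{or}\qquad|\g_j\cdot(\nu'_j\y-\nu_j\y')|<\tau|\nu'_j|\,s(\y,\y').
\end{equation}
Let ${\cal E}$ be the event that, for all $(\y,\y',\lambda,\lambda')$, at most $n/2$ indices are bad. Let ${\cal E}_k$ be the same event with only the indices $j\ne k$ counted. Then ${\cal E}\subseteq{\cal E}_k$, and ${\cal E}_k$ does not depend on $\g_k$. Put ${\cal E}'=\bigcup_k{\cal E}_k$.

\begin{lem}\label{lem:vc}
There is an absolute constant $C_0\ge12$ such that $\PP({\cal E})\ge1-e^{-n/32}$ if $n\ge C_0m$.
\end{lem}
\begin{proof}
For fixed parameters, (i) and (iii) show that the expected number of bad indices is at most $n/4$. Since the inequalities (\ref{eq:bad}) are strict, it suffices to consider a countable dense set of parameters. Let $Z$ be the supremum, over this set, of the number of bad indices minus its expectation.

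After squaring, (\ref{eq:bad}) involves $2n$ polynomials of degree at most $6$ in $2m+4$ variables. For $\ell\ge k\ge2$, any $\ell$ polynomials of degree at most $d$ in $k$ variables have at most $(50d\ell/k)^k$ sign patterns \cite[Theorem 6.2.1]{Mat}. So, for each realization, at most $\Pi=(300n/(m+2))^{2m+4}$ sets of bad indices occur. Symmetrization and the maximal inequality for Rademacher sums (see \cite{BLM}) give $\E Z\le2\sqrt{2n\log\Pi}$, which is at most $n/8$ if $C_0$ is large. Changing one $\g_j$ changes $Z$ by at most one. The bounded differences inequality then gives $\PP(Z>n/4)\le e^{-2(n/8)^2/n}$.
\end{proof}
From now on $n\ge C_0m$. A {\em $k$-witness} $\omega$ consists of a vector $\h\in Q_k$ and of a KKT point, with $\nu_k=0$, of the instance in which $\g_k$ is replaced by $\h$. Its {\em value} is the objective value of that point. By (\ref{eq:k1}) and (\ref{eq:k2}), a $k$-witness satisfies
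\begin{equation}\label{eq:wit}
\y\cdot\h=0,\qquad 0\le\nu_j=\y\cdot(\bd_j-\bd_k)\le\Delta\quad(j\in N).
\end{equation}
The set of $k$-witnesses is compact and does not depend on $\g_k$. If it is empty, put $t_k=0$. Otherwise, choose a $k$-witness $\omega^k$ which maximizes $|x_k|$, call the maximum $t_k\le1$, and also choose a $k$-witness $\hat\omega^k$ of largest value. We make these choices as semialgebraic, hence measurable, functions of $(\g_j)_{j\ne k}$. The components of a witness carry the same superscripts and accents as the witness.

\begin{lem}\label{lem:coer}
Suppose that ${\cal E}'$ holds. If $\omega$ is a $k$-witness and $\omega'$ is an $l$-witness, possibly with $k=l$, then
$$
\sum_{j\ne k,l}\nu_j(x'_j-x_j)^2\ge\kappa\, s(\y,\y')^2 .
$$
\end{lem}
\begin{proof}
At least $n/2-3\ge n/4$ indices $j\ne k,l$ are not bad. For each of them $\y'\cdot\g_j\ne0$, so $\nu'_j>0$ by (\ref{eq:k2}). Again by (\ref{eq:k2}),
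$$
|\nu_j(x'_j-x_j)|=|\g_j\cdot(\y-(\nu_j/\nu'_j)\y')|\ge\tau\, s(\y,\y').
$$
Since $\nu_j\le\Delta$, each such index contributes at least $\tau^2s(\y,\y')^2/\Delta$.
\end{proof}

\begin{lem}\label{lem:slab}
Suppose that ${\cal E}_k$ holds and that the instance has a KKT point with $\nu_k=0$. Then
$$
|\hat\y^k\cdot\g_k|\le 2\|\g_k\|^2t_k/\kappa .
$$
\end{lem}
\begin{proof}
This KKT point, with $\h'=\g_k$, is a $k$-witness $\omega'$, and its value is at most that of $\hat\omega^k$. Put $s=s(\hat\y^k,\y')$. Lemma \ref{lem:coer}, together with (\ref{eq:gap}), (\ref{eq:wit}) and (\ref{eq:sin}), gives
$$
\kappa s^2\le2\hat\y^k\cdot(\hat\h^k-\g_k)x'_k\le2|\hat\y^k\cdot\g_k|\,t_k\le2s\|\g_k\|t_k .
$$
Hence $s\le2\|\g_k\|t_k/\kappa$, and we apply (\ref{eq:sin}) once more.
\end{proof}

\begin{lem}\label{lem:count}
If $K\theta\sqrt r\le10^{-4}$, then $\ \sum_{k\in N}\E[t_k{\bf 1}_{{\cal E}_k}]\le CK^2\sqrt r$.
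\end{lem}
\begin{proof}
Call $k$ {\em regular} if $t_k>0$ and $\sigma/8\le|\y^k\cdot\g_k|\le2K\sigma$. Fix $(\g_j)_{j\ne k}$ with $t_k>0$. By (i), (ii), (\ref{eq:wit}) and Chebyshev's inequality, $k$ is regular with conditional probability at least $1/2$. It is therefore enough to prove that, on ${\cal E}'$,
\begin{equation}\label{eq:sum}
\sum_{k\ {\rm regular}}t_k\le CK^2\sqrt r .
\end{equation}
For $t\in(0,1]$ let $T(t)$ be the set of regular indices with $t_k\ge t$. Suppose that it is nonempty, and choose $l\in T(t)$ such that $\omega^l$ has the smallest value. Write $\x=\x^l$ and $\y=\y^l$.

{\em Step 1: every index of $T(t)$ is a large coordinate of $\x$.} For $k\in T(t)\setminus\{l\}$ put
$$
s_k=s(\y^k,\y),\qquad S_k=\sum_{j\ne k,l}\nu^k_j(x_j-x^k_j)^2 .
$$
By Lemma \ref{lem:coer}, $S_k\ge\kappa s_k^2$. Apply (\ref{eq:gap}) to the KKT point of $\omega^k$ and the feasible point of $\omega^l$. The two instances differ only at the indices $k$ and $l$, so
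$$
S_k+\nu^k_l(x_l-x^k_l)^2\le-2(\y^k\cdot\g_k)x_k+2\y^k\cdot(\g_l-\h^l)x_l .
$$
Since $\nu^k_lx^k_l=-\y^k\cdot\g_l$ and $x_l^2+(x_l^k)^2\ge2t_l|x^k_l|$, we have
$$
\nu^k_l(x_l-x^k_l)^2\ge2(\y^k\cdot\g_l)x_l+2|\y^k\cdot\g_l|\,t_l .
$$
Regularity of $l$ and (\ref{eq:sin}) give $|\y^k\cdot\g_l|\ge\sigma/8-\sqrt2Bs_k$ and $|\y^k\cdot\h^l|\le Bs_k$. Using also the regularity of $k$, we obtain
$$
S_k+\sigma t_l/4\le4K\sigma|x_k|+5Bs_kt_l .
$$
The last term is at most $\frac12\kappa s_k^2+\frac{25}2\theta\sigma t_l^2\le S_k/2+\sigma t_l/8$. Hence
\begin{equation}\label{eq:step1}
S_k\le8K\sigma|x_k|,\qquad|x_k|\ge t/(32K).
\end{equation}

{\em Step 2: few of these coordinates have comparable size.} For $u\in\{1/2,1/4,\ldots\}$ let
$$
J=\{k\in T(t)\setminus\{l\}:\ u<|x_k|\le2u\}.
$$
Since $\|\x\|\le1$, we have $|J|\le u^{-2}$. We claim that also $|J|\le L^2$, where $L=700K\sqrt r$.

For $k,j\in J$, (\ref{eq:sin}) and (\ref{eq:step1}) give
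\begin{equation}\label{eq:close}
((\y^k-\y)\cdot\g_j)^2\le2B^2S_k/\kappa\le32K\theta u\sigma^2\le(\sigma/16)^2 .
\end{equation}
This applies in particular to $k=j$. As $j$ is regular, it follows that $|\y\cdot\g_j|\ge\sigma/16$ and $|\y^k\cdot\g_j|\le3K\sigma$. Define two matrices indexed by $J\times J$:
$$
U_{kj}=\y^k\cdot\g_j+\nu^k_jx_j,\qquad W_{kj}=\y\cdot\g_j+\nu^k_jx_j .
$$
Fix $k$. Let $\phi^2=\sum_{j\in J\setminus\{k\}}U_{kj}^2$ and $\nu^*=\max_{j\in J}\nu^k_j$, and recall that $\nu^k_k=0$. For $j\ne k$ we have $U_{kj}=\nu^k_j(x_j-x^k_j)$, so $\phi^2\le\nu^*S_k\le16K\sigma u\nu^*$. The definition of $U_{kj}$ also gives $u\nu^*\le\phi+3K\sigma$. These two inequalities imply $\phi\le19K\sigma$. Since $|U_{kk}|\le2K\sigma$, each row of ${\bf U}$ has norm at most $20K\sigma$. By (\ref{eq:close}) and $u\le|J|^{-1/2}$, the Frobenius norm of ${\bf W}$ satisfies
$$
\|{\bf W}\|_F^2\le|J|\,\sigma^2\big(800K^2+64K\theta\sqrt{|J|}\big).
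$$
By (\ref{eq:par}) and (\ref{eq:k1}), all the vectors $(\nu^k_j)_{j\in N}$ lie in a space of dimension at most $r$. Thus ${\rm rank}\,{\bf W}\le r+1\le2r$. Moreover $|W_{kk}|\ge\sigma/16$. We now use the standard inequality $(\sum_k|W_{kk}|)^2\le{\rm rank}({\bf W})\|{\bf W}\|_F^2$, which follows by bounding the diagonal with the nuclear norm (see \cite{Alon} for this type of argument). It gives
$$
|J|\le512r\big(800K^2+64K\theta\sqrt{|J|}\big)\le(640K)^2r+4\sqrt{r|J|},
$$
and the claim follows.

{\em Step 3: summation.} By (\ref{eq:step1}), $J$ is empty unless $t\le64Ku$. Therefore
$$
\sum_{k\ {\rm regular}}t_k=\int_0^1|T(t)|\,dt\le1+64K\sum_{u}\min\{u^{-1},uL^2\}\le1+256KL .
$$
In the last step we summed the two geometric series over $u\ge1/L$ and $u<1/L$. This proves (\ref{eq:sum}).
\end{proof}

\begin{thm}\label{thm:up}
Let the diagonal Hessians and the right-hand sides be arbitrary, with $\Delta$ and $r$ as in (\ref{eq:par}). Let $n\ge C_0m$ and let Assumption \ref{ass} hold. Then the probability that the instance is degenerate, and hence the probability that the Shor relaxation is not exact, is at most
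$$
C\,\frac{K^2B^2\Delta\sqrt r}{n\sigma\tau^2}+e^{-n/32}.
$$
\end{thm}
\begin{proof}
The first term is a constant multiple of $K^2\theta\sqrt r$, so we may suppose that $K\theta\sqrt r\le10^{-4}$. Fix $(\g_j)_{j\ne k}$ in ${\cal E}_k$. By Lemma \ref{lem:slab}, a KKT point with $\nu_k=0$ can exist only if there are $k$-witnesses and $|\hat\y^k\cdot\g_k|\le2\theta\sigma t_k$. By (i), this has conditional probability at most $4\theta t_k$. Hence the instance is degenerate with probability at most
$$
1-\PP({\cal E})+4\theta\sum_{k\in N}\E[t_k{\bf 1}_{{\cal E}_k}].
$$
Lemmas \ref{lem:vc} and \ref{lem:count} complete the proof.
\end{proof}

\begin{rem}
If $n\sigma^2>512\Delta^2$, the first term can be dropped. Indeed, on ${\cal E}$ a KKT point with $\nu_k=0$ would have $|x_j|\ge\sigma/(16\Delta)$ for at least $n/2$ indices, and would lie outside the ball. This is the mechanism of \cite[Remark 3.1]{Loc}, and it needs the linear terms to dominate the quadratic ones. Theorem \ref{thm:up} has no such requirement.
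\end{rem}

\subsection{The Gaussian case}
Truncation and Theorem \ref{thm:up} would give the next bound with $m+\log n$ in place of $m$. A direct use of Lemma \ref{lem:slab} removes the logarithm.

\begin{prop}\label{prop:gauss}
Let all $c_j$ and $a_{ij}$ be independent $N(0,1/n)$ variables, and fix $\Delta\ge1$. For $n\ge n_0(\Delta)$, all $m$, and all data satisfying (\ref{eq:par}), the instance is degenerate with probability at most $C\Delta m\sqrt{r/n}$.
\end{prop}
\begin{proof}
Put $\sigma=n^{-1/2}$ and $B=\sigma(\sqrt{m+1}+2\sqrt{\log n})$. Gaussian concentration gives $\PP(\|\g_j\|>B)\le n^{-2}$. We condition on $\|\g_j\|\le B$ for all $j$, which changes probabilities by at most $1/n$. The $\g_j$ remain independent, and the law of each is at most twice the Gaussian law. So Assumption \ref{ass} holds with $K=2$ and $\tau=\sigma/16$, and $\theta\le C\Delta(m+\log n)/\sqrt n$.

We may suppose that $\Delta m\sqrt{r/n}$ is below a small absolute constant. Then $n\ge C_0m$ and $K\theta\sqrt r\le10^{-4}$ for large $n$. When $m<\log n$, the latter follows from $r\le m+2$.

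Write $\g_k=\xi\hat\y^k+\g^\perp$, with $\g^\perp$ orthogonal to $\hat\y^k$. The inequality of Lemma \ref{lem:slab} reads $|\xi|\le2t_k(\xi^2+\|\g^\perp\|^2)/\kappa$. Since $2t_k|\xi|/\kappa\le2B/\kappa\le2\theta\le1/2$, it implies $|\xi|\le4t_k\|\g^\perp\|^2/\kappa$. Under the Gaussian law, $\xi$ and $\g^\perp$ are independent and $\E\|\g^\perp\|^2=m\sigma^2$. Hence this event has conditional probability at most $8m\sigma t_k/\kappa\le C\Delta mt_k/\sqrt n$. We sum over $k$ as in the proof of Theorem \ref{thm:up}, and absorb the terms $1/n$ and $e^{-n/32}$ in the constant.
\end{proof}
By rotational invariance, the proposition also applies to commuting Hessians, with $\Delta$ computed in a common eigenbasis. For ball, reverse ball and linear constraints we can take $r=2$. For fixed $\Delta$, this class thus has an exact relaxation with high probability whenever $m=o(\sqrt n)$.

\subsection{The case of a perturbed instance}\label{sec:smooth}
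Next we consider the model of smoothed analysis \cite{ST}.

\begin{prop}\label{prop:smooth}
Take any instance of (\ref{eq:qp}) with $n\ge C_0m$ and $|c_j|,|a_{ij}|\le\beta$. Add to each linear coefficient an independent variable, uniform on $[-\sigma,\sigma]$. The resulting instance is degenerate with probability at most
$$
C\,\frac{\Delta m^2\sqrt r\,(\beta+\sigma)^2}{n\sigma^3}+e^{-n/32}.
$$
\end{prop}
\begin{proof}
Let $Q_j$ be the cube on which $\g_j$ is uniform, and let $B=(\beta+\sigma)\sqrt{m+1}$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ball}. So (i) holds for all unit vectors, and we can take $\tau=\sigma/16$. If $\y\cdot\h=0$ with $\h\in Q_j$, then $|\y\cdot\g_j|\le\|\g_j-\h\|\le2\sigma\sqrt{m+1}$. We apply Theorem \ref{thm:up} with $K=2\sqrt{m+1}$.
\end{proof}
With $\sigma=\varepsilon/\sqrt n$, each linear term moves by at most $\varepsilon$ in norm. If $m$ and $\Delta$ are fixed and $\beta=o(n^{-1/4})$, the bound tends to zero even when $\varepsilon\to0$ slowly enough. Example \ref{ex:one} shows that this is false for $\beta=n^{-1/4}$.

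\subsection{The case of a fixed feasible region}\label{sec:obj}
If the linear terms of the constraints are spread over many variables, it is enough to perturb the objective.

\begin{prop}
Take any instance with $n\ge C_0m$, and add to each $c_j$ an independent variable, uniform on $[-\sigma_0,\sigma_0]$. Suppose that, for some positive $B,V,\delta,\alpha$:
\begin{itemize}
\item for every realization, $\|\g_j\|\le B$ for all $j$ and $f_0$ varies by at most $V$ on ${\cal C}$;
\item some point of ${\cal C}$ satisfies $f_i\le b_i-\delta$ for all $i\in M$;
\item for each unit vector $\e\in\R^m$, at most $n/16$ indices $j$ have $|\sum_ie_ia_{ij}|<\alpha$.
\end{itemize}
Let $\rho=\delta/(\delta+V)$. The resulting instance is degenerate with probability at most
$$
C\,\frac{\Delta B^4\sqrt r}{n\rho^5\alpha^2\sigma_0^3}+e^{-n/32}.
$$
\end{prop}
\begin{proof}
A KKT point minimizes $\y\cdot{\bf f}$ on ${\cal C}$. Comparison with the point in the second hypothesis gives $\delta\sum_{i\in M}y_i\le Vy_0$, hence $y_0\ge\rho$. Let $Y$ be the set of nonnegative unit vectors with $y_0\ge\rho$, and let $Q_j$ be the segment on which $\g_j$ is uniform. Then (i) and (ii) hold with $\sigma=2\rho\sigma_0\le2B$ and $K=1/\rho$.

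We check (iii) with $\tau=\alpha\sigma/(64B)$. We may suppose that $s=s(\y,\y')>0$. Write $\y-\xi_j\y'=\e+\xi'_j\y'$, where $\e=\y-(y_0/y'_0)\y'$. Then $e_0=0$ and $\|\e\|\ge s$. So $\g_j\cdot\e$ is not random, and $|\g_j\cdot\e|\ge\alpha s$ for all but at most $n/16$ indices. Consider an index with $|\g_j\cdot\e|\ge\alpha s$. If $|\xi'_j|\le\alpha s/(2B)$, the event in (iii) is impossible. Otherwise (i) bounds its probability by $2\tau s/(|\xi'_j|\sigma)\le1/16$. Hence (iii) holds, and Theorem \ref{thm:up} applies.
\end{proof}
For fixed $m,\Delta,\rho$, for $B$ and $\alpha$ of order $n^{-1/2}$, and for $\sigma_0=\varepsilon/\sqrt n$, the bound is $O(\varepsilon^{-3}n^{-1/2})$.

\section{Instances attaining the bound}\label{sec:low}
We begin with one linear constraint, using the computation in \cite[Section 3.1]{Loc}.

\begin{exam}\label{ex:one}
Consider
$$\min\ \{-x_1^2+2\bc\cdot\x:\ 2\ba\cdot\x\le b,\ \|\x\|^2\le1\},$$
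and write $\bc=(c_1,\tilde\bc)$, $\ba=(a_1,\tilde\ba)$, $\x=(x_1,\w)$. Suppose that $\mu=-c_1/a_1>0$, and put
$$
\w=-(\tilde\bc+\mu\tilde\ba),\qquad x_1=(b/2-\tilde\ba\cdot\w)/a_1,\qquad z_1=1-\|\w\|^2,\qquad z_j=x_j^2\ \ (j>1).
$$
If $x_1^2+\|\w\|^2<1$, this is a KKT point. Up to normalization its multipliers are $\y=(1,\mu)$, $\lambda=1$, $\nu_1=0$, and $\nu_j=1$ for $j>1$. By (\ref{eq:kkt}) these multipliers determine the optimal solution uniquely, so the relaxation is not exact. We draw three consequences.

(a) Let the coefficients be independent $N(0,\sigma^2)$, with $n\sigma^2\le1/100$ and $n\sigma\ge1$, and let $b=0$. By Markov's inequality, with probability at least $1/4$ we have $\|\tilde\bc\|,\|\tilde\ba\|\le2\sigma\sqrt n$ and $|\tilde\ba\cdot\tilde\bc|\le2\sigma^2\sqrt n$. Independently, $\sigma\le a_1\le2\sigma$ and $0<\mu\le1/(16n\sigma)$ hold with probability at least $1/(Cn\sigma)$. Then $|x_1|,\|\w\|\le1/2$. So the relaxation fails with probability at least $1/(Cn\sigma)$.

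(b) Perturb the data $\bc={\bf 0}$, $\ba=(n^{-1/4},0,\ldots,0)$, $b=0$ as in Proposition \ref{prop:smooth}, with $\sigma=\varepsilon/\sqrt n$ and $0<\varepsilon\le1/4$. With probability at least $4/9$ we have $c_1<0$ and $|\tilde\ba\cdot\tilde\bc|\le\sigma^2\sqrt n$. Then $0<\mu\le2\sigma n^{1/4}$, $\|\w\|\le2\varepsilon$ and $|x_1|\le2\varepsilon^2+4\varepsilon^3$, so the relaxation is not exact. The exponent $1/4$ in Section \ref{sec:smooth} is therefore optimal.

(c) Take the same objective with $m$ linear constraints and $N(0,1/n)$ coefficients. With probability $1-2^{-m}$, some constraint $i$ has $c_1a_{i1}<0$. Define $\w$ from this constraint and let $b_i=2\tilde\ba_i\cdot\w$. If the radius and the other right-hand sides are large, the relaxation is not exact. So any sufficient condition which ignores the right-hand sides, such as those of \cite{BY,JL,WK1} discussed in \cite{Loc}, holds with probability at most $2^{-m}$. Yet, on the unit ball, Proposition \ref{prop:gauss} gives exactness with probability $1-O(m/\sqrt n)$ for each fixed ${\bf b}$.
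\end{exam}

To obtain the factor $m\sqrt r$, we keep $q$ variables away from zero by quadratic constraints, and couple them to the other variables by $p$ linear constraints. Let $m=q+p$, $\x=(\bu,\w)\in\R^q\times\R^{n-q}$ and $d=1/(40q)$. Consider
\begin{equation}\label{eq:hard}
\begin{array}{lll}
\min & d\|\bu\|^2+\|\w\|^2+2\bc\cdot\x\\[4pt]
& -u_k^2+2\ba_k\cdot\x\le-1/(2q) & k=1,\ldots,q\\[4pt]
& 2\ba_i\cdot\x\le-80\sigma & i=q+1,\ldots,q+p\\[4pt]
& \|\x\|^2\le1,
\end{array}
\end{equation}
with independent $N(0,\sigma^2)$ linear coefficients. Here (\ref{eq:par}) holds with $\Delta=\sqrt2$ and $r=q+1$.

\begin{prop}\label{prop:low}
There is an absolute constant $\varepsilon_0\in(0,1/100)$ with the following property. Let $q\ge1$, $p\ge\max\{100,25q\}$, and
\begin{equation}\label{eq:range}
n\sigma^2\le\varepsilon_0,\qquad\sigma q\sqrt p\le\varepsilon_0,\qquad p\le\varepsilon_0n\sigma\sqrt q .
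\end{equation}
Put $\eta=p\sqrt q/(n\sigma)$. Then, for problem (\ref{eq:hard}),
$$
\PP(v^\star<c^\star<\infty)\ge\max\left\{\frac{\min\{1,\eta\}}{2000},\ \ 1-e^{-\eta/512}-\frac Cq-Cq^3\sigma^2\right\}.
$$
\end{prop}
\begin{proof}
All estimates below are for $\varepsilon_0$ small enough. Note that (\ref{eq:range}) implies $pq\le\varepsilon_0^2n$.

Write $\bc=(\bga,\tilde\bc)$ with $\bga\in\R^q$. Split the matrix with rows $\ba_i$ accordingly as $({\bf P}\ {\bf R})$, and let ${\bf P}_1$ consist of the first $q$ rows of ${\bf P}$. Let ${\bf G}$ be ${\bf R}$ with the row $\tilde\bc$ added on top, and put ${\bf F}={\bf G}{\bf G}^\top-(n-q)\sigma^2{\bf I}$. Let ${\cal G}$ be the event that
$$
\|{\bf P}\|\le3\sigma\sqrt p,\qquad\|{\bf P}_1\|\le4\sigma q,\qquad\|{\bf F}\|\le7\sigma^2\sqrt{np},
$$
and that every submatrix ${\bf P}_I$ formed by at least $0.98p$ of the last $p$ rows has smallest singular value at least $\sigma\sqrt p/4$.

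For an $\ell\times k$ standard Gaussian matrix with $\ell\ge k$, each of the bounds $s_{\max}\le\sqrt\ell+\sqrt k+t$ and $s_{\min}\ge\sqrt\ell-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. We use $t=\sqrt p$ for ${\bf P}$ and ${\bf G}^\top$, $t=2q$ for ${\bf P}_1$, and $t=\sqrt p/2$ for the at most $e^{p/10}$ matrices ${\bf P}_I$. This gives
$$
\PP({\cal G})\ge1-e^{-2q^2}-4e^{-p/40}\ge1/2 .
$$
The event ${\cal G}$ does not involve $\bga$. We fix all the other coefficients in ${\cal G}$. The singular values of ${\bf G}$ and ${\bf R}$ then lie in $[\sigma\sqrt n/2,2\sigma\sqrt n]$, and we have $\|\tilde\bc\|\le2\sqrt{\varepsilon_0}$ and $\|{\bf R}\tilde\bc\|\le\|{\bf F}\|\le\sigma\sqrt p/2$. In Steps 1 and 2 we suppose that $\|\bga\|\le d/20$.

{\em Step 1: the ball constraint is inactive.} Let $\|\bu\|\le1$. The equations $\ba_k\cdot\x=0$ for $k\le q$ and $\ba_i\cdot\x=-41\sigma$ for $i>q$ have a solution $\w$ with $\|\w+\tilde\bc\|\le90\sqrt{p/n}$. Taking $u_k^2=1/(2q)$ shows that (\ref{eq:hard}) is feasible. Taking $\bu={\bf 0}$, $z_k=1/(2q)$ for $k\le q$, and $z_j=x_j^2$ for $j>q$ gives a feasible point of (\ref{eq:rel}). It becomes a Slater point if $\z$ is slightly increased. Comparing objective values with this feasible point, every optimal solution of (\ref{eq:rel}) satisfies
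$$
d\sum_{k\le q}z_k+\|\w+\tilde\bc\|^2+\sum_{j>q}(z_j-x_j^2)\le\frac d2+8100\frac pn+2\|\bga\|\le0.7\,d .
$$
Hence $\sum_jz_j\le0.7+1.4\,d+2\|\tilde\bc\|^2<1$.

{\em Step 2: the multipliers are small.} At an optimal solution we thus have $\lambda=0$ and $y_0>0$. We rescale the multipliers so that $\y=(1,\bmu)$, where $\bmu=(\bmu^1,\bmu^2)\in\R^q\times\R^p$. Then $\nu_j=1$ for $j>q$, $\w=-{\bf G}^\top\y$, and $\nu_k=d-\mu_k\ge0$ for $k\le q$. In particular $\|\bmu^1\|\le d\sqrt q$, and
$$
(\ba_i\cdot\x)_{i\in M}=\e-(n-q)\sigma^2\bmu\quad\mbox{with}\quad\|\e\|\le\|{\bf P}\|+\|{\bf F}\|\|\y\|\le\sigma\sqrt p\,(3+\|\y\|/2).
$$
Complementarity gives $(n-q)\sigma^2\|\bmu^2\|\le40\sigma\sqrt p+\|\e\|$. Since $\sqrt p/(n\sigma)\le\varepsilon_0$, it follows that $\|\y\|\le2$. Therefore $\|\bmu^2\|\le90\sqrt p/(n\sigma)$, and
\begin{equation}\label{eq:small}
\|\e\|\le4\sigma\sqrt p,\qquad\|{\bf P}^\top\bmu\|\le4\sigma q\,d\sqrt q+270\,p/n\le\sigma\sqrt q/8 .
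\end{equation}
An inactive linear constraint has $\mu_i=0$, hence $e_i\le-40\sigma$. So at most $p/100$ linear constraints are inactive.

{\em Step 3: an injective shift.} Let $\Gamma$ be the set of vectors $\bga$ with $\|\bga\|\le d/20$ for which the relaxation is exact. For $\bga\in\Gamma$ take an optimal solution of (\ref{eq:rel}) with $z_j=x_j^2$ for all $j$. Put $t=1/(2\sqrt q)$. By (\ref{eq:small}) and (\ref{eq:range}),
$$
u_k^2\ge1/(2q)-2\|\e\|-2n\sigma^2d>t^2\qquad(k\le q).
$$
Let $\s\in\{-1,1\}^q$ be the sign vector of $\bu$. Since $\nu_ku_k=-(\bga+{\bf P}^\top\bmu)_k$ and $\nu_k\ge0$,
\begin{equation}\label{eq:align}
-\s\cdot\bga\ge\|\bga\|_1-2\|{\bf P}^\top\bmu\|_1\ge\|\bga\|_1-\sigma q/4 .
\end{equation}
Now take $\bga,\bga'\in\Gamma$. The set $I$ of linear constraints active at both solutions has at least $0.98p$ elements, and ${\bf P}_I(\bu'-\bu)=-{\bf R}_I(\w'-\w)$. Adding (\ref{eq:gap}) to the same inequality with the two solutions interchanged, we get
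\begin{equation}\label{eq:mono}
(\bga-\bga')\cdot(\bu'-\bu)\ge\|\w'-\w\|^2\ge\frac p{64n}\|\bu'-\bu\|^2 .
\end{equation}
In particular, $\bu$ and $\s$ are semialgebraic functions of $\bga\in\Gamma$. Define
$$
\Phi(\bga)=\bga+\frac{pt}{64n}\,\s=\bga+\zeta\sigma\s,\qquad\zeta=\frac{\eta}{128q}\le\varepsilon_0 .
$$
We claim that $\Phi$ is injective on $\Gamma$. If $\Phi(\bga)=\Phi(\bga')$, then (\ref{eq:mono}) gives $t(\s'-\s)\cdot(\bu'-\bu)\ge\|\bu'-\bu\|^2$. An index with $s_k\ne s'_k$ contributes $2t|u'_k-u_k|<(u'_k-u_k)^2$ to the left-hand side, and the other indices contribute zero. Hence $\s=\s'$ and $\bga=\bga'$.

{\em Step 4: change of measure.} The map $\Phi$ is injective and piecewise a translation. The ratio of the Gaussian densities at $\Phi(\bga)$ and at $\bga$ is $\exp(-\zeta\,\s\cdot\bga/\sigma-\zeta^2q/2)$. By (\ref{eq:align}), this ratio is at least $e^{\zeta\Lambda}$, where $\Lambda=\|\bga\|_1/\sigma-q/3$. Taking probabilities with respect to $\bga$ alone,
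\begin{equation}\label{eq:tilt}
\E[{\bf 1}_\Gamma e^{\zeta\Lambda}]\le\PP(\bga\in\Phi(\Gamma))\le1 .
\end{equation}
We have $\E\Lambda\ge0.46q$, ${\rm Var}\,\Lambda\le q$ and $\E\Lambda^2\le q^2$. Let $\psi=\PP(\bga\notin\Gamma)$. From (\ref{eq:tilt}), the bound $e^x\ge1+x$ and the Cauchy--Schwarz inequality, we get $\psi\ge\zeta q(0.46-\sqrt\psi)$. Hence $\psi\ge\min\{1/25,\eta/512\}$. From (\ref{eq:tilt}) and Chebyshev's inequality we also get
$$
1-\psi\le e^{-\zeta q/4}+\PP(\Lambda\le q/4)\le e^{-\eta/512}+C/q .
$$
The relaxation fails with conditional probability at least $\psi-\PP(\|\bga\|>d/20)$, and Markov's inequality bounds the last probability by $800^2q^3\sigma^2$. Finally, $\sigma q^{3/2}\le\varepsilon_0$ and $\sigma q^{3/2}\le\sigma p\sqrt q\le\varepsilon_0\eta$, so $q^3\sigma^2\le\varepsilon_0^2\min\{1,\eta\}$. Both claims now follow from the bound on $\PP({\cal G})$.
\end{proof}

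We can now state the main result. Let all linear coefficients in (\ref{eq:qp}) be independent $N(0,1/n)$ variables. Denote by $\pi(n,m,r,\Delta)$ the supremum of $\PP(v^\star<c^\star)$ over all right-hand sides and all diagonal Hessians satisfying (\ref{eq:par}).

\begin{thm}\label{thm:sharp}
There are absolute constants $\Delta_0$ and $C$ such that, for each fixed $\Delta\ge\Delta_0$, all $n\ge n_0(\Delta)$, and all integers $m\ge1$ and $2\le r\le m+2$,
$$
\frac1C\min\left\{1,\frac{\Delta m\sqrt r}{\sqrt n}\right\}\le\pi(n,m,r,\Delta)\le C\min\left\{1,\frac{\Delta m\sqrt r}{\sqrt n}\right\}.
$$
Moreover, as $n\to\infty$,
$$
\pi(n,m,m+2,\Delta)\to
\begin{cases}0&\mbox{if }m/n^{1/3}\to0,\\ 1&\mbox{if }m/n^{1/3}\to\infty.\end{cases}
$$
\end{thm}
\begin{proof}
The upper bound and the first limit follow from Proposition \ref{prop:gauss}.

For the rest, multiply the objective and the $m$ constraints by $\sqrt2/\Delta$. The first bound in (\ref{eq:par}) becomes $\sqrt2$, and the standard deviation becomes $\sigma=\sqrt2/(\Delta\sqrt n)$. Thus $n\sigma=\sqrt{2n}/\Delta\to\infty$, and $n\sigma^2\le\varepsilon_0$ if $\Delta_0$ is large. We may use fewer than $m$ constraints, since a constraint with ${\bf A}^i={\bf O}$ is redundant with probability tending to one as $b_i\to\infty$.

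For $m<200$ the lower bound follows from Example \ref{ex:one}(a). For $m\ge200$ let $p=\lfloor m/2\rfloor$ and $q=\min\{r-1,\lfloor p/25\rfloor\}$, so that $p\sqrt q\ge m\sqrt r/C$. If $p\sqrt q>\varepsilon_0n\sigma$, decrease $q$ one unit at a time down to $1$, and then $p$, stopping as soon as $p\sqrt q\le\varepsilon_0n\sigma$. At that point $p\sqrt q\ge\varepsilon_0n\sigma/2$, and $p\ge100$ for large $n$. In both cases $p\sqrt q\le\varepsilon_0n\sigma$, which implies (\ref{eq:range}). The first bound of Proposition \ref{prop:low} gives the claim.

If $m/n^{1/3}\to\infty$, take $p=\lfloor\ell_nn^{1/3}\rfloor$ and $q=\lfloor n^{1/3}/\ell_n\rfloor$, where $\ell_n\to\infty$ so slowly that $\ell_n\le\log n$ and $p+q\le m$. Then the hypotheses of Proposition \ref{prop:low} hold for large $n$, while $q\to\infty$, $q^3\sigma^2\to0$ and $\eta\to\infty$. Its second bound gives the second limit.
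\end{proof}
The last example shows that the diagonal structure is essential.

\begin{exam}
With $N(0,1/n)$ linear coefficients, minimize $-12(x_1^2+x_2^2)+2\bc\cdot\x$ over the unit ball, subject to the four constraints
$$
\pm12(x_1^2-x_2^2)+2\ba_i\cdot\x\le1\quad(i=1,2),\qquad\pm24x_1x_2+2\ba_i\cdot\x\le1\quad(i=3,4).
$$
The Hessians are diagonal except for one $2\times2$ block. The point $\x={\bf 0}$, with $X_{11}=X_{22}=1/2$ and all other entries of ${\bf X}$ zero, gives $v^\star\le-12$. With probability tending to one, $\bc$ and all $\ba_i$ have norm at most $2$. Every feasible point then has $12|x_1^2-x_2^2|\le5$ and $24|x_1x_2|\le5$, so $12(x_1^2+x_2^2)\le5\sqrt2$. Hence $c^\star\ge-5\sqrt2-4>v^\star$.
\end{exam}

\section{Conclusion}
For normalized diagonal QCQPs, randomness in the linear terms alone makes the Shor relaxation exact with high probability for $o(n^{1/3})$ constraints, whatever the Hessians and the right-hand sides, and this order cannot be improved. The explanation is of primal-dual type. Multipliers which violate the dual conditions may exist with probability close to one, but they rarely belong to a KKT point.

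Two questions remain open. The dependence on $m$ is optimal in the Gaussian case, but we do not know whether it is optimal in the models of Sections \ref{sec:smooth} and \ref{sec:obj}. Also, the last example shows that an extension to block diagonal QCQPs needs some hypothesis on the Hessians, and it would be useful to identify the weakest one.

\end{document}
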